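# Dynamical Models and a Square-Root Law in Online Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many compressive measurements per frame are needed to track a high-dimensional state with a dynamical model. The state in $\mathbb R^d$ follows a nonexpansive, possibly nonlinear, black-box model, apart from small perturbations and arbitrary changes in $s$ coordinates per frame. If the previous frame were known exactly, about $\kappa=2s\log(ed/s)$ Gaussian measurements would suffice. We show that stable tracking instead has a sharp threshold at $\sqrt{\kappa d}$. Above it, a variant of Dynamic Mirror Descent that calls the model once per frame keeps its error bounded. Below it, every filter making $e^{o(\kappa)}$ calls per frame has exponentially growing error on some instance. We also determine the tradeoff between sensing and computation: with $Q\le e^{cd}$ calls per frame, the optimal number of measurements is of order $\kappa\sqrt{d/(\kappa+\log Q)}$.

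## 1. Introduction

A compressive camera records far fewer numbers than a frame has pixels, so video reconstruction depends on carrying information forward in time. This is usually done with a dynamical model. Kalman, ensemble and particle filters all use one, but their guarantees presuppose a generative description of the data. In high dimension the standard particle filter also needs exponentially many runs of the model (Snyder et al., 2008; Rebeschini & van Handel, 2015).

Hall & Willett (2013; 2015) took a different route. Their *Dynamic Mirror Descent (DMD)* alternates a regularized gradient step with one application of a nonexpansive model, and its regret is governed by the comparator's total deviation from that model. They used it to reconstruct 22,500-pixel video from 500 measurements per frame. Their regret bound does not say how many measurements such a method needs. It charges every deviation by its norm, even one confined to a few pixels. It also leaves open whether a more elaborate filter could manage with fewer measurements.

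This paper resolves these questions for Gaussian measurements and sparse deviations. Two effects compete in each frame. The sparse deviation must be estimated through the error inherited from the past, which inflates the squared error by a fraction $\kappa/m$. The $m$ new measurements remove a fraction $m/d$ of that error. For $L$-Lipschitz models and $\kappa\ll m\ll d$, we show that the best attainable growth factor of the squared error is, to first order,

$$L^2\Big(1+\frac{\kappa}{m}-\frac md\Big).$$

A DMD-type method attains this factor with one call to the model per frame. No filter improves on it with subexponentially many calls, even if it stores and reprocesses the entire history. For $L=1$ the critical rate is therefore the geometric mean of the static rate and the dimension. With $d=10^6$ and $s=100$, the two formulas give about 2,000 measurements for static recovery and 45,000 for tracking. We then show how exponentially many calls close this gap.

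## 2. Problem formulation

An *instance* consists of models $\Phi_t:\mathbb R^d\to\mathbb R^d$, frames $\theta_t\in\mathbb R^d$ and noise vectors $n_t\in\mathbb R^m$, for $t\le T$, all fixed in advance. At time $t$ we observe $A_t$ and

$$x_t=A_t\theta_t+n_t,$$

where the $A_t$ are independent $m\times d$ matrices with i.i.d. $N(0,1/m)$ entries. The norm $\|\cdot\|$ is Euclidean. We set $\theta_0=0$ and $\Phi_0\equiv0$.

Let $\mathcal S$ be the set of vectors with at most $s$ nonzero entries, and define

$$\Delta_t\triangleq\operatorname{dist}\big(\theta_t-\Phi_{t-1}(\theta_{t-1}),\,\mathcal S\big),\qquad V_{\Phi,s}\triangleq\sum_{t=1}^T\Delta_t,\qquad \kappa\triangleq2s\log(ed/s).$$

We call a nearest point of $\mathcal S$ the *innovation*. Its size is unrestricted, and the frames themselves need not be sparse. For $s=0$, $V_{\Phi,s}$ is the deviation $V_\Phi$ of Hall & Willett, with the initial error included.

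**Definition 1 (Filter).** A *$Q$-call filter* is a possibly randomized procedure that outputs an estimate $\tilde\theta_t$ from the first $t$ observations. It accesses the models only by evaluating them. In each frame it makes at most $Q\ge1$ evaluations $\Phi_j(u)$, with $j$ and $u$ chosen adaptively. Its memory and other computations are unrestricted.

**Definition 2 (Stable tracking).** An instance is *admissible* if every $\Phi_t$ is nonexpansive (1-Lipschitz), $\Delta_t\le1$ and $\|n_t\|\le1$. A filter is *stable* if $\mathbb P(\|\tilde\theta_t-\theta_t\|\le d^3)\ge2/3$ for every admissible instance and every $t\le T$. We write $m^*(Q)$ for the least $m$ at which a stable $Q$-call filter exists.

The tolerance $d^3$ is deliberately generous. Our one-call method has error $O(\sqrt{d/\kappa})$, whereas the errors in the lower bound grow exponentially with time. Our main result is the following.

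**Theorem 3.** *Let $s\to\infty$, $d/s\to\infty$ and $d^2\le T\le e^{o(\kappa)}$.*

*(a) If $\log Q=o(\kappa)$, in particular if $Q$ is polynomial in $d$, then*

$$m^*(Q)=(1+o(1))\sqrt{2sd\log(d/s)}.$$

*(b) There is an absolute constant $c_0>0$ such that, uniformly over $\log Q\le c_0d$,*

$$m^*(Q)=\Theta\Big(\kappa\sqrt{\frac{d}{\kappa+\log Q}}\Big).$$

It follows from the nonasymptotic Theorems 5, 7 and 10.

## 3. Static and dynamic compressed sensing

For a single sparse vector, $\kappa$ is the leading-order number of Gaussian measurements needed by $\ell_1$ minimization (Donoho & Tanner, 2009; Chandrasekaran et al., 2012). With an exact initial frame and no perturbations, one could recover the innovations one after another at this rate. The difficulty is stability, because each error becomes noise for the next frame.

Existing stability results address other regimes. The bounds for modified-CS surveyed by Vaswani & Zhan (2016) assume a restricted isometry property of order at least the sparsity of the whole frame. Charles et al. (2016) allow Lipschitz nonlinear models under a similar assumption, and their error bound grows with the norm of the innovation. Kazemipour (2018) treats sparse innovations in linear state-space models by a batch program. We know of no earlier result that identifies the measurement rate for general nonlinear models or relates it to the number of model calls.

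The closest technical precedent is static. Recovering a vector to within $1+\epsilon$ times its best $s$-term error takes $\Theta(\kappa/\epsilon)$ measurements when $\epsilon>\sqrt{s\log d/d}$ (Gilbert et al., 2010; Price & Woodruff, 2011). Price and Woodruff use a sparse vector plus Gaussian noise, and observe that a decoder must recover either the sparse part or a fraction of the noise. We borrow both the distribution and this dichotomy. The gain $m/d$ is familiar from randomized Kaczmarz methods (Strohmer & Vershynin, 2009).

Tracking is decided at the edge of that range, where the approximation factor crosses one, so we need the exact coefficient of each effect. A one-frame bound also does not constrain a filter that revisits old data. For that we need a converse with exponentially small success probability, valid over windows of many frames, and a model that makes older data useless.

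## 4. Proximal steps with fresh measurements

Let $r$ be a norm such that, for $g\sim N(0,I_d)$,

$$\mathbb E\operatorname{dist}^2(g,\partial r(w))\le\kappa\qquad\text{for all }w\in\mathcal S.\tag{1}$$

For sparse vectors take $r=\lambda\|\cdot\|_1$ with $\lambda^2=2\log(d/s)$. Each nonzero coordinate of $w$ contributes $1+\lambda^2$, and each other coordinate contributes $\mathbb E(|g_1|-\lambda)_+^2\le e^{-\lambda^2/2}=s/d$. This gives (1). Sections 4 and 5 use only (1), so they apply to any closed set $\mathcal S$ with such a norm, including low-rank matrices and group-sparse vectors.

Let $B$ be a $p\times d$ matrix with i.i.d. $N(0,1/p)$ entries, and let $y=Bv+\nu$. Given a guess $u$ for $v$ and $\delta\in[0,1)$, define

$$\begin{aligned}
z&=u+B^\top(y-Bu),\qquad \sigma=\|y-Bu\|/\sqrt p,\\
\bar w&=\arg\min_{w'}\ \tfrac{1-\delta}{2}\|w'-z\|^2+\sigma r(w'),\\
\mathsf P_\delta(u;B,y)&=(1-\delta)\bar w+\delta z.
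\end{aligned}$$

For $\delta=0$ this is a step of composite objective mirror descent (Duchi et al., 2010). For $\delta>0$ it retains a small dense component, as the lava estimator does (Chernozhukov et al., 2017). The view of $z$ as $v$ plus Gaussian noise comes from approximate message passing (Donoho et al., 2009).

**Lemma 4.** *Fix $u$, $\nu$ and $v=w+e$ with $w\in\mathcal S$. With $\kappa'=(\sqrt\kappa+\sqrt3)^2$,*

$$\mathbb E\|\mathsf P_\delta(u;B,y)-v\|^2\le(1-\delta)^2\|e\|^2+\frac{\delta^2(d+1)+\kappa'}{p}\big(\|u-v\|^2+\|\nu\|^2\big).$$

All lemmas are proved in Section 9.

## 5. Dynamical models in online compressed sensing

We keep the alternation of DMD between a correction and a model update, but we regularize the deviation from the prediction. Let $p=\lceil\sqrt{\kappa m}\rceil$, and split the rows into blocks of sizes $p_1=p_2=p$ and $p_3=m-2p$. Let $B_i$ and $y_i$ be the $i$th blocks of $A_t$ and $x_t-A_t\hat\theta_t$, multiplied by $\sqrt{m/p_i}$. Starting from $\hat\theta_1=0$, *Innovation DMD* computes

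$$\begin{aligned}
u_1&\in\arg\min_u\ \|y_1-B_1u\|+r(u)/\sqrt p,\\
u_2&=\mathsf P_0(u_1;B_2,y_2),\qquad u_3=\mathsf P_{m/d}(u_2;B_3,y_3),\\
\tilde\theta_t&=\hat\theta_t+u_3,\qquad \hat\theta_{t+1}=\Phi_t(\tilde\theta_t).
\end{aligned}\tag{2}$$

The first line is the square-root lasso (Belloni et al., 2011). The method carries one vector between frames and needs no knowledge of $L$, $\Delta_t$ or the noise level. Below, $\mathbb E[X;\mathcal E]$ means $\mathbb E[X1_{\mathcal E}]$.

**Theorem 5.** *For each $\epsilon\in(0,1)$ there is $c>0$ with the following property. Suppose $\max(1/\kappa,\kappa/m,m/d)\le c$ and the models are $L$-Lipschitz. Put*

$$\Lambda_+=1+(1+\epsilon)\frac\kappa m-(1-\epsilon)\frac md,\qquad \varrho=L\sqrt{\Lambda_+}.$$

*For every instance there is an event $\mathcal E$ of probability at least $1-Te^{-\kappa}$ such that (2) satisfies*

$$\mathbb E\big[\|\tilde\theta_t-\theta_t\|^2;\mathcal E\big]^{1/2}\le\sum_{j=1}^t\varrho^{\,t-j}\big(2\Delta_j+\|n_j\|\big)\qquad(t\le T).$$

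When $\varrho<1$, the expected cumulative error on $\mathcal E$ is thus at most $(2V_{\Phi,s}+\sum_t\|n_t\|)/(1-\varrho)$. The sizes of the innovations do not appear, and the initial error is forgotten geometrically. The proof rests on a bound for one frame.

**Lemma 6.** *Under the hypotheses of Theorem 5, suppose $\theta_t-\hat\theta_t=w+e$ with $w\in\mathcal S$ and $e$ fixed. There is an event $\mathcal E_t$, determined by $A_t$ and $w$, of probability at least $1-e^{-\kappa}$, such that*

$$\mathbb E\big[\|\tilde\theta_t-\theta_t\|^2;\mathcal E_t\big]\le\Lambda_+\|e\|^2+\|n_t\|^2.$$

**Proof of Theorem 5:** Let $w_t$ be the innovation and put $\tilde\theta_0=0$. Then $\theta_t-\hat\theta_t=w_t+e_t$, where $e_t$ depends only on earlier matrices and $\|e_t\|\le L\|\tilde\theta_{t-1}-\theta_{t-1}\|+\Delta_t$. Set $D_t^2=\mathbb E[\|\tilde\theta_t-\theta_t\|^2;\mathcal E_1\cap\dots\cap\mathcal E_t]$. Applying Lemma 6 conditionally on the past, and then Minkowski's inequality, gives

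$$D_t\le\sqrt{\Lambda_+}\,(LD_{t-1}+\Delta_t)+\|n_t\|.$$

Iterate, use $\Lambda_+\le4$, and take $\mathcal E=\bigcap_t\mathcal E_t$. $\square$

## 6. Limits of tracking with a black-box model

The lower bound has a window length $\tau$ as a parameter. For $\tau=1$ it matches Theorem 5.

**Theorem 7.** *For each $\epsilon\in(0,1)$ there is $c>0$ with the following property. Let $L>0$ and $T=N\tau$ with integers $N,\tau\ge1$. Suppose $\kappa/m\le c$, $\tau m/d\le c$ and $QT\le e^{c\tau\kappa}$. Put*

$$\Lambda_-=1+(1-\epsilon)\frac\kappa m-(1+\epsilon)\frac{\tau m}{d}.$$

*For every $Q$-call filter there is an instance with $L$-Lipschitz models, no measurement noise, $\Delta_1\le1$ and $\Delta_t=0$ for $t\ge2$, on which*

$$\|\tilde\theta_T-\theta_T\|\ge\tfrac12L^{T-1}\Lambda_-^{N/2}$$

*with probability at least $1-e^{-c\tau\kappa}$. If $L=\tau=1$, the model can be taken time-invariant.*

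The instance is built from windows of $\tau$ frames. Write

$$k=\tau\kappa,\quad M=\tau m,\quad S=\tau s,\quad b=\lfloor d/s\rfloor,\quad \alpha=\kappa/m,\quad\mu=M/d,$$

$$\eta=\frac{\epsilon}{100},\qquad a^2=\frac{2(1-\eta)\log b}{M},\qquad \zeta=\frac{\epsilon(\alpha+\mu)}{10},\qquad R^2=\Lambda_-+5\zeta.$$

Fix $s$ disjoint sets of $b$ coordinates. For $j\le\tau$, let $w_j$ equal $a$ at one uniformly chosen coordinate of each set, and zero elsewhere. Let $O_j$ be Haar orthogonal matrices, let $B_j$ be $m\times d$ standard Gaussian matrices, and let $G\sim N(0,I_d/d)$. All these choices are independent. Define

$$Y_j=G+O_1w_1+\dots+O_jw_j,\qquad Y=Y_\tau.$$

The *data* of the window are $(O_j,B_j,B_jY_j)_{j\le\tau}$.

**Lemma 8.** *There are $c,c_1>0$, depending only on $\epsilon$, such that if $\alpha,\mu\le c$, then each of the following holds with probability at least $1-e^{-c_1k}$.*

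*(a) $\|q-Y\|>R$, where $q$ is any given measurable function of the data.*

*(b) $\|G\|^2\le1+\zeta$, $\|Y\|\le2$, $|\langle G,G'\rangle|\le\zeta$ and $|\langle Y,Y'\rangle|\le\zeta$. Here primes denote a second window with the same $O_j$ and otherwise independent choices.*

By (a), a filter cannot find the ball of radius $R$ around $Y$. We hide the nonlinear part of the model in such balls, following the hidden-bump method for black-box lower bounds (Nemirovsky & Yudin, 1983).

**Proof of Theorem 7:** Replacing $\theta_t$ by $L^{t-1}\theta_t$ and $\Phi_t$ by $u\mapsto L^t\Phi_t(L^{1-t}u)$ reduces the claim to $L=1$. Take $N$ windows, indexed by a superscript $i$, that share the $O_j$ and are otherwise independent. Let $\rho_i=\frac12\Lambda_-^{(i-1)/2}$. Let $\Omega$ be the union of the closed balls with centers $\rho_iY^i$ and radii $\rho_iR$. Let $\mathcal G$ be the event that the bounds in Lemma 8(b) hold for all windows and pairs of windows, and that $\|Y^i\|>R$ for all $i$.

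*The model.* On $\mathcal G$, define $\Psi=0$ outside $\Omega$ and $\Psi(\rho_iY^i)=\rho_{i+1}G^{i+1}$ for $i<N$. Since $\Lambda_-\le2$,

$$\|\Psi(\rho_iY^i)\|^2\le\rho_i^2\Lambda_-(1+\zeta)\le\rho_i^2R^2.$$

For $i\ne i'$ we have

$$\begin{aligned}
\|\Psi(\rho_iY^i)-\Psi(\rho_{i'}Y^{i'})\|^2&\le\Lambda_-(1+2\zeta)(\rho_i^2+\rho_{i'}^2)\\
&\le(R^2-\zeta)(\rho_i^2+\rho_{i'}^2)\le\|\rho_iY^i-\rho_{i'}Y^{i'}\|^2.
\end{aligned}$$

So $\Psi$ is nonexpansive where it is defined. By Kirszbraun's theorem (1934), it has a nonexpansive extension to $\mathbb R^d$. For $t=(i-1)\tau+j$ with $1\le j\le\tau$, set

$$\theta_t=\rho_iO_j^\top Y_j^i,\qquad
\Phi_t=\begin{cases}O_{j+1}^\top O_j,&j<\tau,\\ O_1^\top\circ\Psi\circ O_\tau,&j=\tau.\end{cases}$$

For $t\ge2$ we get $\theta_t-\Phi_{t-1}(\theta_{t-1})=\rho_iw^i_j\in\mathcal S$. Also $\Delta_1\le\|G^1\|/2\le1$. The matrices $A_t=B_j^iO_j/\sqrt m$ have the required law and are independent of the instance. The observations are $x_t=\rho_iB^i_jY^i_j/\sqrt m$.

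*The filter.* Consider a fictitious run with the same observations, in which calls are answered as if $\Psi\equiv0$. Fix $i$, and condition on the filter's coins and on the variables $(B,G,w)$ of the other windows. Every point at which this run evaluates $\Psi$ is then a function of the data of window $i$, and so is $O_\tau\tilde\theta_T$.

Apply Lemma 8(a) to each of these points divided by $\rho_i$, and to $q=0$. A union bound shows that $\mathcal G$ holds and all these points miss $\Omega$, except with probability $4(QT)^2e^{-c_1k}$. This is at most $e^{-ck}$ for small $c$. On that event the true and fictitious runs coincide, and the final error is at least $\rho_NR\ge\frac12\Lambda_-^{N/2}$. Averaging over the random instance gives a fixed instance with the same guarantee. $\square$

The map $\Psi$ vanishes near every queried point. The theorem therefore remains true if calls also return derivatives, as in extended Kalman filters and adjoint methods.

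The special model is needed to defeat filters that rerun the past. For filters that only propagate a small ensemble forward, the same law appears with random linear dynamics.

**Theorem 9.** *Assume the hypotheses of Theorem 7 with $L=\tau=1$ and $Q\le cs$, decreasing $c$ if necessary. Let the $\Phi_t$ be independent matrices with i.i.d. $N(0,1/d)$ entries. Let $\theta_1=\rho_1(G+w^1)$ and $\theta_{t+1}=\Phi_t\theta_t+\rho_{t+1}w^{t+1}$, where the $w^t$ are independent copies of $w_1$. Suppose a filter calls $\Phi_t$ at most $Q$ times, and only between the arrivals of $x_t$ and $x_{t+1}$. Then its error at time $T$ is at least $\frac12\Lambda_-^{T/2}$ with probability at least $1-e^{-c\kappa}$.*

These models satisfy $\mathbb E\|\Phi_te\|^2=\|e\|^2$, so the proof of Theorem 5 applies to them with $L=1$. The two bounds again match.

**Proof:** Count $\tilde\theta_t$ as one more query to $\Phi_t$, and let $E_t$ be the span of the queries to $\Phi_t$. We show inductively that $\operatorname{dist}(\theta_t,E_t)\ge\rho_{t+1}$.

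Given $\theta_{t-1}$ and everything seen before frame $t$, the restriction of $\Phi_{t-1}$ to $E_{t-1}^\perp$ still has its Gaussian law. By the induction hypothesis we may write $\theta_t=z+\rho_tY$, where $Y=G+w^t$ with a fresh $G$. The vector $z$ absorbs the known part and any surplus Gaussian variance, and we condition on it too. For $t=1$ take $z=0$.

Now $E_t$ is a function of $(A_t,A_tY)$ and of independent randomness. By rotation invariance, Lemma 8 applies with $O_1=I$. The part of $(E_t-z)/\rho_t$ within distance 4 of the origin has a $\zeta$-net of size at most $(12/\zeta)^{Q+1}\le e^{c\kappa}$, because $\zeta\ge\epsilon\sqrt{\kappa/d}/5$. Except with probability $2e^{(c-c_1)\kappa}$, we have $\|Y\|\le2$, and every net point is farther than $R\ge\sqrt{\Lambda_-}+\zeta$ from $Y$. Then $\operatorname{dist}(\theta_t,E_t)\ge\rho_t\sqrt{\Lambda_-}=\rho_{t+1}$. A union bound over $t$ finishes the proof. $\square$

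## 7. Tracking with a family of trajectories

Theorem 7 leaves room for a filter that enumerates the innovations over $\tau$ frames. Such a filter does attain the bound.

**Theorem 10.** *There is an absolute constant $C$ with the following property. Let $\tau\le d/\kappa$ be a positive integer, and suppose $C\sqrt{\kappa d/\tau}\le m\le d$. There is an $e^{C\tau\kappa}$-call filter such that, on every admissible instance,*

$$\max_{t\le T}\|\tilde\theta_t-\theta_t\|\le C\tau d/m$$

*with probability at least $1-Te^{-\kappa}$.*

Like the Dynamic Fixed Share method of Hall & Willett, the filter combines many runs of DMD. Each run corresponds to one guessed sequence of innovations. Runs are pruned as in sequential decoding (Wozencraft, 1957).

Split the rows of each frame into six blocks of $p=\lfloor m/6\rfloor$ rows, multiplied by $\sqrt{m/p}$. Each block gives $y=B\theta_t+\nu$ with $\|\nu\|\le3$. Note that $p\ge C\kappa/7$ and $\tau\le d\le e^{\kappa/2}$. Put

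$$\delta=\frac{p}{9d},\qquad\rho_0=\frac{24}\delta,\qquad\mathcal L=\mathcal S\cap s^{-1/2}\mathbb Z^d.$$

The constants $C_0,C_1,C_2,c_2$ below are absolute and do not depend on $C$.

A *search* of radius $\rho$ is given *roots* $(t,u)$ with distinct times in an interval $[t_0,t_1]$. It uses two blocks of each frame after $t_0$ and maintains a list of paths, initially empty. At each time $t\ge t_0$ it does the following.

1. Each path, with endpoint $u$, produces the children $\Phi_{t-1}(u)+w$ for $w\in\mathcal L$. This takes one call per path.
2. A child $u'$ is kept if $\|y-Bu'\|\le3\rho$ on the first block.
3. Each kept child is moved to $u'+\delta B^\top(y-Bu')$ using the second block, and is appended to a copy of its parent's path.
4. A root with time $t$, if there is one, starts a new path.

Let $N_t$ be the number of paths. Call $t>t_1$ *safe* if $N_t>2e^{-p}N_{t-1}$. A *center* $\bar\theta_t$ is an endpoint with more than half of all endpoints, counted with multiplicity, within distance $114\rho$.

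**Lemma 11.** *Let $\rho_0\le\rho\le400\tau\rho_0$. Fix roots, one of which satisfies $\|u-\theta_t\|\le\rho$, and run the search until time at most $t_0+2\tau$. With probability at least $1-e^{-4\kappa}$, the following hold at every time $t$ of the run.*

*(a) $N_t\le e^{C_1\kappa(t-t_0)}$.*

*(b) If $t>t_1$, some path is within $\frac\rho2\big(1+(1-\delta/4)^{t'-t_1}\big)$ of $\theta_{t'}$ at every $t'\in(t_1,t]$.*

*(c) At most $(t-t_0)/200$ times in $(t_1,t]$ are unsafe. If $t$ is safe, a center exists and every center is within $171\rho$ of $\theta_t$.*

To keep the list short we must merge it periodically, and we cannot afford to lose a constant factor each time. The next lemma is a deterministic form of model aggregation, in the spirit of Audibert (2007) and Lecué & Mendelson (2009).

**Lemma 12.** *From $\gamma>0$ and vectors $z,u_1,\dots,u_N$ one can compute $\check\theta$ with the following property. If $|\langle z-\theta,u_i-u_j\rangle|\le\gamma\|u_i-u_j\|$ for all $i,j$, then*

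$$\|\check\theta-\theta\|^2\le\min_j\|u_j-\theta\|^2+16\gamma^2.$$

**Proof of Theorem 10:** Let $I_0=\{0\}$ and $I_i=\{(i-1)\tau+1,\dots,i\tau\}$. Round $i$ receives roots with times in $I_{i-1}$, one of which is within $\rho_0$ of the corresponding frame. Round 1 receives the root $(0,0)$.

Round $i$ runs a search of radius $\rho_0$ over $I_{i-1}\cup I_i$, with $t_1=(i-1)\tau$. Odd rounds use blocks 1–3 and even rounds use blocks 4–6. Different rounds thus use disjoint rows, so the rows of a round are independent of its roots.

*Merging.* Let $J$ be the set of safe times $t\in I_i$ with $t-t_1\ge\tau/2$. By Lemma 11(c), $|J|\ge\tau/3$. For $t\in J$, use the round's third block to form $z_t=\bar\theta_t+B^\top(y-B\bar\theta_t)$. Stack the vectors $z_t$, the frames and each surviving path over $J$. This gives $z$, $\theta$ and $u_1,\dots,u_N$, with $\log N\le2C_1\tau\kappa$.

Condition on the search. The decomposition (3) in Section 9 gives $z_t-\theta_t=\sigma_t\Pi_tg_t+\chi_t\omega_t$. Here $\Pi_t$ is a fixed projection, $\omega_t$ is a unit vector, and the $g_t$ are independent standard Gaussian vectors, independent of the $\sigma_t$. By chi-square and Gaussian tail bounds, all $t\in J$ satisfy

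$$\sigma_t=O(\rho_0/\sqrt p),\qquad|\chi_t|=O(\rho_0\sqrt{\kappa/p}),$$

except with probability $e^{-5\kappa}$. A Gaussian union bound over the $N^2$ directions $u_i-u_j$ then verifies the hypothesis of Lemma 12 with $\gamma=C_2\rho_0\sqrt{\tau\kappa/p}$. The total failure probability is at most $e^{-4\kappa}$.

Lemmas 11(b) and 12 now give

$$\frac1{|J|}\sum_{t\in J}\|\check\theta_t-\theta_t\|^2\le\rho_0^2\Big(1-c_2\min\Big\{1,\frac{\tau p}d\Big\}+48C_2^2\frac\kappa p\Big)\le\rho_0^2.$$

The last step holds for large $C$, because $p\ge(C/7)\sqrt{\kappa d/\tau}\ge C\kappa/7$. Hence the pairs $(t,\check\theta_t)$, $t\in J$, are valid roots for round $i+1$.

*Causal output.* Let $t\in I_{i+1}$. Start from the center at the first safe time of round $i$, or from $(0,0)$ if $i=0$, with radius $171\rho_0$. Suppose the current point has time $t-j$ with $j\ge1$. Run a search from this single root, and stop at the first safe time in $[t-\lfloor j/200\rfloor,t]$. Such a time exists by Lemma 11(c). Move to its center, multiply the radius by 171, and repeat until $j=0$. Output the final point.

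Initially $j\le2\tau$, so there are at most $1+\log_{200}(2\tau)$ repetitions. All search radii are at most $342\tau\rho_0$, and the output error is at most $2\cdot171^2\tau\rho_0=O(\tau d/m)$. Each search starts at a stopping time, from a root determined by the frames up to that time. Lemma 11 therefore applies conditionally.

Each frame involves at most $e^\kappa$ searches, with $O(\tau)$ steps in total. A union bound gives the stated probability, and Lemma 11(a) bounds the number of calls. The filter outputs zero if it would exceed its budget or if a required object does not exist. $\square$

**Proof of Theorem 3:** Fix $\epsilon\le1/6$ and take $m=\lceil(1+3\epsilon)\sqrt{\kappa d}\rceil$. Theorem 5 applies with $\Lambda_+\le1-\epsilon\sqrt{\kappa/d}$. The root mean square error on $\mathcal E$ is at most $6\epsilon^{-1}\sqrt{d/\kappa}$, so Innovation DMD is stable. This gives the upper bound in (a), and in (b) when $\log Q<C\kappa$. For larger $Q$, apply Theorem 10 with $\tau=\lfloor\log Q/(C\kappa)\rfloor$.

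For the lower bounds, let $c$ be as in Theorem 7 and put

$$\tau=\Big\lceil\frac{\log(QT)}{c\kappa}\Big\rceil,\qquad m=\Big\lfloor(1-3\epsilon)\sqrt{\kappa d/\tau}\Big\rfloor.$$

In (a), $\tau=1$ eventually, for every fixed $\epsilon$. In (b), take $\epsilon=1/6$, so that $\tau\asymp1+\log Q/\kappa$. In both cases the hypotheses of Theorem 7 hold if $c_0$ is small, and $\Lambda_-\ge1+\epsilon/\sqrt d$. At time $d\tau\le T$ the error is at least $\frac12(1+\epsilon/\sqrt d)^{d/2}>d^3$ with probability tending to one. The instance is noiseless and a filter can discard rows, so smaller $m$ fail as well. $\square$

## 8. Conclusion and future directions

With a general nonexpansive model and sparse innovations, stable compressive tracking at subexponential cost requires $\sqrt{2sd\log(d/s)}$ measurements per frame, to leading order. A variant of Dynamic Mirror Descent attains this rate with a single model call. Reaching the order of the static rate takes $e^{\Theta(d)}$ calls, and Theorem 3(b) gives the intermediate rates up to constants.

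The lower bounds concern black-box models, Gaussian sensing and horizons of at most exponential length. They do not exclude lower rates for a particular model whose structure is known. We have not determined the constant in Theorem 3(b). It also remains open whether the law persists for optimally designed sensing matrices, and whether it has a counterpart for models given as explicit circuits.

## 9. Proofs

We use three standard facts. In them, $\Gamma$ is a $p\times d$ standard Gaussian matrix with $p\le d$.

* **(F1)** Each of the events $\chi^2_p\le p-2\sqrt{px}$ and $\chi_p^2\ge p+2\sqrt{px}+2x$ has probability at most $e^{-x}$ (Laurent & Massart, 2000). Chernoff's bound also gives $\mathbb P(\chi_p^2\le x^2p)\le(x\sqrt e)^p$.
* **(F2)** The singular values of $\Gamma$ lie within $\sqrt p+x$ of $\sqrt d$, except with probability $2e^{-x^2/2}$ (Davidson & Szarek, 2001).
* **(F3)** For continuous $\psi$ and independent standard Gaussian vectors $g'\in\mathbb R^p$ and $g\in\mathbb R^d$, Gordon's inequality (1988) gives
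$$\mathbb E\min_{\|h\|=1}\{\|\Gamma h\|+\psi(h)\}\ge\mathbb E\min_{\|h\|=1}\{\|g'\|+\langle g,h\rangle+\psi(h)\}.$$

**Proof of Lemma 4:** Put $\xi=z-v$, $h=(1-\delta)(\bar w-w)$ and $f=(1-\delta)e-\delta\xi$, so that $\mathsf P_\delta-v=h-f$. We use monotonicity of the subdifferential, as in Koltchinskii et al. (2011). Optimality gives $(1-\delta)(z-\bar w)\in\sigma\partial r(\bar w)$, and $(1-\delta)(z-\bar w)=f+\xi-h$. Hence $\langle f+\xi-h-\sigma\pi,h\rangle\ge0$ for every $\pi\in\partial r(w)$. It follows that

$$\begin{aligned}\|h-f\|^2&=\|f\|^2+2\langle h-f,h\rangle-\|h\|^2\\&\le\|f\|^2+2\langle\xi-\sigma\pi,h\rangle-\|h\|^2\le\|f\|^2+\|\xi-\sigma\pi\|^2.\end{aligned}$$

Write $v-u=\beta\omega$ with $\|\omega\|=1$. The vector $B\omega$ determines $y-Bu$ and is independent of $B(I-\omega\omega^\top)$. We can therefore represent

$$\xi=\sigma(I-\omega\omega^\top)g+\chi\omega,\qquad\chi=\beta(\|B\omega\|^2-1)+\langle B\omega,\nu\rangle,\tag{3}$$

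with $g\sim N(0,I_d)$ independent of $B\omega$.

Let $\bar\sigma^2=(\beta^2+\|\nu\|^2)/p$. Then $\mathbb E\xi=0$, $\mathbb E\sigma^2=\bar\sigma^2$ and $\mathbb E\chi^2\le2\bar\sigma^2$. Consequently

$$\mathbb E\|f\|^2\le(1-\delta)^2\|e\|^2+\delta^2(d+1)\bar\sigma^2,\qquad\mathbb E\|\xi-\sigma g\|^2\le3\bar\sigma^2.$$

By (1) and Minkowski's inequality, $\mathbb E\min_\pi\|\xi-\sigma\pi\|^2\le\kappa'\bar\sigma^2$. Adding the bounds proves the lemma. $\square$

**Proof of Lemma 6:** Write $v=w+e$ and $y_i=B_iv+\nu_i$. The first stage is analyzed as in Thrampoulidis et al. (2014). Let $\psi(h)=\max_{\pi\in\partial r(w)}\langle\pi,h\rangle$ and

$$X=\min_{\|h\|=1}\{\sqrt p\,\|B_1h\|+\psi(h)\}.$$

By (F3) and (1), $\mathbb EX\ge\sqrt{p-1}-\sqrt\kappa\ge\frac34\sqrt p$. The variable $X$ is a 1-Lipschitz function of $\sqrt pB_1$. By Gaussian concentration, $\mathcal E_t=\{X\ge\sqrt p/2\}$ fails with probability at most $e^{-p/32}\le e^{-\kappa}$.

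Put $h=u_1-w$. Comparing the objective at $u_1$ and at $w$ gives $\|B_1h\|+\psi(h)/\sqrt p\le2\|B_1e+\nu_1\|$. On $\mathcal E_t$ this implies $\|h\|\le4\|B_1e+\nu_1\|$, so

$$\mathbb E[\|u_1-v\|^2;\mathcal E_t]\le25(\|e\|^2+\|\nu_1\|^2).$$

The blocks are independent. Lemma 4, together with $p^2\ge\kappa m$ and $\kappa'\le2\kappa$, gives

$$\mathbb E[\|u_2-v\|^2;\mathcal E_t]\le\big(1+50\sqrt{\kappa/m}\big)\|e\|^2+50\|n_t\|^2.$$

Apply Lemma 4 once more, with $\delta=m/d$ and $\|\nu_3\|^2\le2\|n_t\|^2$. With $o(1)$ denoting terms that vanish as $c\to0$,

$$\mathbb E[\|u_3-v\|^2;\mathcal E_t]\le\Big(1-\frac md\Big)^2\|e\|^2+(1+o(1))\Big(\frac md+\frac\kappa m\Big)\big(\|e\|^2+52\|n_t\|^2\big).$$

For small $c$ this is at most $\Lambda_+\|e\|^2+\|n_t\|^2$. $\square$

**Proof of Lemma 8:** We have $k/d=\alpha\mu\le c^2$. For small $c$, therefore, $b$ and $k$ are as large as we like, and $(1-2\eta)\alpha\le a^2S\le\alpha$. Call an event *likely* if it fails with probability at most $e^{-c'k}$, where $c'>0$ depends only on $\eta$. An intersection of a bounded number of likely events is likely.

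Put $W=Y-G$. The *atoms* are the $Sb$ columns of $O_1,\dots,O_\tau$ indexed by the fixed coordinate sets. They form $S$ *sections* of size $b$. The vector $W$ is $a$ times the sum of one *active* atom from each section, as in a superposition code (Joseph & Barron, 2012). Let $B$ be the $M\times d$ matrix obtained by stacking the $B_j$, and let $P$ be the projection onto $\ker B$.

*Step 1: geometry of the atoms.* For fixed $v_1,\dots,v_\tau$ with $\sum_j\|v_j\|^2=1$, and $0<x\le1$,

$$\mathbb P\Big(\max_j\Big|\,\Big\|\sum_{i\le j}O_iv_i\Big\|^2-\sum_{i\le j}\|v_i\|^2\Big|>x\Big)\le2e^{-x^2d/16}.\tag{4}$$

Indeed, the difference is a martingale with increments $2\langle\sum_{i<j}O_iv_i,O_jv_j\rangle$. Until its modulus first exceeds $x$, the $j$th increment is conditionally sub-Gaussian with variance proxy $8\|v_j\|^2/d$. Chernoff's bound for the stopped martingale gives (4).

Let $\ell=\lceil5S/\eta^2\rceil$. Apply (4) with $x=1$ to a $\frac14$-net of the unit coefficient vectors on each set of $\ell$ atoms. There are at most $(9eb)^\ell\le e^{6k/\eta^2}\le e^{d/32}$ such vectors. It is therefore likely that

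$$\text{every matrix formed from at most $\ell$ atoms has operator norm at most }2.\tag{5}$$

*Step 2: active atoms cannot be guessed.* This is a quantitative counterpart of the impossibility phase in the all-or-nothing phenomenon (Reeves et al., 2019). Fix a set $J$ of $j_0=\lceil\eta^2S\rceil$ sections, and put $H=j_0\log b\ge\eta^2k/3$. We claim that any guess of the active atoms of $J$, computed from the data, is likely to be wrong.

Condition on the $O_j$, on $B$ and on the active atoms outside $J$. Subtract the known terms from the observations and whiten the noise $BG$. What remains is $F+Z$, where $Z\sim N(0,I_M)$ and $F$ is determined by one of $e^H$ equally likely messages. If $W_{j,J}$ denotes the contribution of $J$ to $Y_j$, then

$$\|F\|^2\le\frac{d}{\sigma_{\min}(B)^2}\sum_j\|B_jW_{j,J}\|^2.$$

By (F2), (4) and (F1), it is likely, unconditionally, that

$$\|F\|^2\le(1+\eta/8)^3a^2j_0M\le2(1-\eta/2)H.$$

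For any message obeying this bound, $\mathbb P(\langle F,Z\rangle>\eta H/4)\le e^{-\eta^2H/64}$. Off that event, its likelihood ratio against $N(0,I_M)$ is

$$\exp\big(\|F\|^2/2+\langle F,Z\rangle\big)\le e^{(1-\eta/4)H}.$$

The decoding regions of the messages are disjoint. So the probability of a correct guess with such a likelihood ratio is at most $e^{-H}e^{(1-\eta/4)H}=e^{-\eta H/4}$. This proves the claim.

*Step 3: no estimate correlates with $W$.* Let $\hat q$ be any unit vector computed from the data. Mark an atom $\phi$ if $|\langle\hat q,\phi\rangle|\ge\eta/\sqrt S$. Under (5), fewer than $\ell$ atoms are marked, since $\ell\eta^2/S>4$. List the first $\ell$ marked atoms in a fixed order.

If $j_0$ active atoms are marked, then some set of positions in this list correctly guesses the active atoms of some set $J$ of $j_0$ sections. There are at most $2^{S+\ell}\le\exp\big(4k/(\eta^2\log b)\big)$ such pairs of sets. For large $b$, Step 2 and a union bound show that it is likely that fewer than $\eta^2S$ active atoms are marked. Bounding the unmarked ones individually and the marked ones by (5), we obtain

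$$|\langle\hat q,W\rangle|\le3\eta a\sqrt S.\tag{6}$$

*Step 4: part (a).* Let $v=P(q-W)$, and take $\hat q$ to be a unit vector in $\ker B$ parallel to $Pq$. By (4), (F1) and (F2), it is likely that $\|W\|^2\ge(1-\eta)a^2S$ and

$$\|(I-P)W\|^2\le\|BW\|^2/\sigma_{\min}(B)^2\le8\mu\|W\|^2.$$

Together with (6), this gives

$$\|v\|^2\ge\|PW\|^2-\langle\hat q,W\rangle^2\ge(1-5\eta)\alpha.$$

Given $B$, the vector $PG$ is independent of $W$ and of the data. Thus $\langle v,PG\rangle=\|v\|Z_0/\sqrt d$ for a standard normal $Z_0$, and

$$\|q-Y\|^2\ge\|v-PG\|^2\ge\|PG\|^2+(1-\eta)\|v\|^2-\frac{Z_0^2}{\eta d}.$$

It is likely that $Z_0^2\le k$, in which case the last term is at most $\alpha\mu/\eta\le\eta\alpha$. By (F1) with $x=\eta^2k$, and since $2\sqrt{k/d}\le\alpha+\mu$, it is likely that $\|PG\|^2\ge1-\mu-\eta(\alpha+\mu)$. Altogether,

$$\|q-Y\|^2\ge1+(1-8\eta)\alpha-(1+\eta)\mu>1+\Big(1-\frac\epsilon2\Big)\alpha-\Big(1+\frac\epsilon2\Big)\mu=R^2.$$

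*Step 5: part (b).* The norm bounds follow from (F1) and (4). Each of $\langle G,G'\rangle$, $\langle G,Y'\rangle$ and $\langle W,G'\rangle$ is conditionally Gaussian, with variance at most $4/d$ on a likely event. So each is likely to have modulus at most $\eta(\alpha+\mu)$.

The two windows share at most $\eta S$ active atoms, except with probability $2^Sb^{-\eta S}$. Polarizing (4) with $x=\eta$ then shows that $|\langle W,W'\rangle|\le2\eta a^2S$ is likely. Hence $|\langle Y,Y'\rangle|\le4\eta(\alpha+\mu)\le\zeta$. $\square$

**Proof of Lemma 11:** At each step we condition on the earlier frames. By (F2), the second block satisfies $\|B\|^2\le1/\delta$, except with probability $2e^{-d/2}$. Step 3 of the search then increases the distance of any point from $\theta_t$ by at most $\delta\|B^\top\nu\|\le1$. For one fixed error vector $e$ we also have, except with probability $e^{-p/16}$,

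$$\|(I-\delta B^\top B)e\|^2\le\|e\|^2-\delta\|Be\|^2\le(1-\delta/2)\|e\|^2.$$

Follow the path that starts at the accurate root and always uses the true innovation rounded to $\mathcal L$. If its error is $D_{t-1}\le\rho$, its child has error at most $D_{t-1}+2$. By (F1), that child's residual is at most $2(\rho+2)+3\le3\rho$, except with probability $e^{-p/2}$. The child is therefore kept, and $D_t\le(1-\delta/4)D_{t-1}+3$. Since $3\le\delta\rho/8$,

$$D_t-\rho/2\le(1-\delta/4)(D_{t-1}-\rho/2),$$

which proves (b).

Next we count children. On each support, a volume comparison shows that a ball of radius $x\ge1$ contains at most $(7x)^s$ lattice points. So a path has at most $(7edx/s)^s$ children within distance $x$ of $\theta_t$. Because $\rho=O((d/s)^2)$, it has at most $2^{is}e^{C_0\kappa}$ children within distance $112\cdot2^i\rho$, for each $i\ge0$.

By (F1), a child at distance $x$ is kept with probability at most $(7\rho/x)^p$. Call a child *far* if its distance exceeds $56\rho$. The expected number of far children kept, per path, is at most

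$$\sum_{i\ge0}2^{is}e^{C_0\kappa}\,8^{-p}\,2^{-ip}\le e^{-3p/2}.$$

By Markov's inequality, at most $e^{-p}N_{t-1}$ far children are kept in total, except with probability $e^{-p/2}$. It follows that $N_t\le(e^{C_0\kappa}+1)N_{t-1}+1$. So $\max(N_t,1)$ grows by a factor of at most $e^{C_1\kappa}\ge2$ per step, which proves (a).

If $j$ times in $(t_1,t]$ are unsafe, then (b) gives

$$1\le N_t\le e^{C_1\kappa(t-t_0)}e^{-pj}.$$

Hence $j\le C_1\kappa(t-t_0)/p\le(t-t_0)/200$. At a safe time, fewer than half of the kept children are far, so more than half of the endpoints lie within $57\rho$ of $\theta_t$. Each of these endpoints is a center. Every center lies within $114\rho$ of one of them, which proves (c).

The total failure probability is at most $10\tau e^{-p/16}\le e^{-4\kappa}$. $\square$

**Proof of Lemma 12:** Let

$$\mathcal F=\{x:|\langle z-x,u_i-u_j\rangle|\le\gamma\|u_i-u_j\|\text{ for all }i,j\}.$$

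This set is closed and convex, and it contains $z$ and $\theta$. Choose $\check\theta\in\mathcal F$ and $i$ jointly to minimize $\|\check\theta-u_i\|$. Fix $j$ and put $D=\|\check\theta-u_j\|$. Then $\|u_i-u_j\|\le2D$.

Since $\check\theta$ is the projection of $u_i$ onto $\mathcal F$, we have $\langle\theta-\check\theta,\check\theta-u_i\rangle\ge0$. Since $\theta$ and $\check\theta$ both lie in $\mathcal F$, we have $|\langle\theta-\check\theta,u_i-u_j\rangle|\le4\gamma D$. Therefore

$$\|\theta-u_j\|^2\ge\|\theta-\check\theta\|^2+D^2-8\gamma D\ge\|\theta-\check\theta\|^2-16\gamma^2.\qquad\square$$

## References

Audibert, J.-Y. Progressive mixture rules are deviation suboptimal. *NIPS*, 2007.

Belloni, A., Chernozhukov, V., and Wang, L. Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika*, 98, 2011.

Chandrasekaran, V., Recht, B., Parrilo, P., and Willsky, A. The convex geometry of linear inverse problems. *Found. Comput. Math.*, 12, 2012.

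Charles, A., Balavoine, A., and Rozell, C. Dynamic filtering of time-varying sparse signals via $\ell_1$ minimization. *IEEE Trans. Signal Process.*, 64, 2016. arXiv:1507.06145.

Chernozhukov, V., Hansen, C., and Liao, Y. A lava attack on the recovery of sums of dense and sparse signals. *Ann. Statist.*, 45, 2017.

Davidson, K. and Szarek, S. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

Donoho, D., Maleki, A., and Montanari, A. Message-passing algorithms for compressed sensing. *PNAS*, 106, 2009.

Donoho, D. and Tanner, J. Counting faces of randomly projected polytopes when the projection radically lowers dimension. *J. Amer. Math. Soc.*, 22, 2009.

Duchi, J., Shalev-Shwartz, S., Singer, Y., and Tewari, A. Composite objective mirror descent. *COLT*, 2010.

Gilbert, A., Li, Y., Porat, E., and Strauss, M. Approximate sparse recovery: optimizing time and measurements. *STOC*, 2010.

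Gordon, Y. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.

Hall, E. and Willett, R. Dynamical models and tracking regret in online convex programming. *ICML*, 2013. arXiv:1301.1254.

Hall, E. and Willett, R. Online convex optimization in dynamic environments. *IEEE J. Sel. Topics Signal Process.*, 9, 2015. arXiv:1307.5944.

Joseph, A. and Barron, A. Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity. *IEEE Trans. Inf. Theory*, 58, 2012.

Kazemipour, A. Compressed sensing beyond the IID and static domains: theory, algorithms and applications. arXiv:1806.11194, 2018.

Kirszbraun, M. Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.*, 22, 1934.

Koltchinskii, V., Lounici, K., and Tsybakov, A. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.*, 39, 2011.

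Laurent, B. and Massart, P. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 28, 2000.

Lecué, G. and Mendelson, S. Aggregation via empirical risk minimization. *Probab. Theory Related Fields*, 145, 2009.

Nemirovsky, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Price, E. and Woodruff, D. $(1+\epsilon)$-approximate sparse recovery. *FOCS*, 2011. arXiv:1110.4414.

Rebeschini, P. and van Handel, R. Can local particle filters beat the curse of dimensionality? *Ann. Appl. Probab.*, 25, 2015.

Reeves, G., Xu, J., and Zadik, I. The all-or-nothing phenomenon in sparse linear regression. *COLT*, 2019.

Snyder, C., Bengtsson, T., Bickel, P., and Anderson, J. Obstacles to high-dimensional particle filtering. *Mon. Weather Rev.*, 136, 2008.

Strohmer, T. and Vershynin, R. A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.*, 15, 2009.

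Thrampoulidis, C., Oymak, S., and Hassibi, B. Simple error bounds for regularized noisy linear inverse problems. *ISIT*, 2014.

Vaswani, N. and Zhan, J. Recursive recovery of sparse signal sequences from compressive measurements: a review. *IEEE Trans. Signal Process.*, 64, 2016. arXiv:1602.04518.

Wozencraft, J. Sequential decoding for reliable communication. MIT Research Laboratory of Electronics, Technical Report 325, 1957.
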